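# Damped BFGS SQP for minimax problems: superlinear convergence with uniformly positive definite matrices, and its failure without them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method for minimax problems with Powell's damped BFGS update, near a solution that satisfies linear independence, strict complementarity and second order sufficiency. Suppose that the Hessians are Lipschitz continuous, the iterates converge, and the matrices stay bounded and uniformly positive definite. We prove that the Dennis–Moré condition then holds automatically, so the method with a correction step is one-step superlinearly convergent. Without the hypothesis on the matrices, the iterates can converge with unit steps and yet fail to be $\ell$-step Q-linearly convergent for every $\ell$. For the method without correction, this happens on a $C^\infty$ problem in the plane from an open set of starting points that fills an arbitrarily large fraction of a disc. With or without correction, it happens from uncountably many starting points on every problem in an open set that contains cubic polynomials.

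*Keywords:* Minimax problems; SQP algorithm; Damped BFGS update; Nonmonotone line search; Superlinear convergence; Counterexample

## 1. Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max\{f_j(x):j\in I\},\qquad I=\{1,\dots,m\},\tag{1.1}$$

with smooth $f_j$. Write $g_j=\nabla f_j$, $I(x)=\{j:f_j(x)=F(x)\}$ and $L(x,\lambda)=\sum_j\lambda_jf_j(x)$. A point $x^*$ is stationary if $\nabla_xL(x^*,\lambda^*)=0$ for a probability vector $\lambda^*$ supported on $I(x^*)$.

SQP methods for (1.1), such as those of Han [2], Zhou and Tits [3] and Hu et al. [1], replace $W=\nabla^2_{xx}L(x^*,\lambda^*)$ by a positive definite matrix $H_k$. Since $W$ may be indefinite, the usual choice is Powell's damped BFGS update [4]. Zhou and Tits obtain two-step superlinear convergence. Hu et al. add a correction computed from a linear system and obtain the one-step rate. Both analyses *assume* that $H_k$ approximates $W$ suitably. In [1] there are two hypotheses on the matrices: they are bounded and uniformly positive definite, and the search directions $d^k$ satisfy the Dennis–Moré condition

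$$\|(H_k-W)d^k\|=o(\|d^k\|).\tag{1.2}$$

Whether the damped update delivers these properties, or any Q-superlinear rate, is a question that goes back to Powell [5]. He obtained an R-superlinear rate for convergent runs under additional hypotheses. Q-superlinear convergence of BFGS-type SQP methods is known when $W$ is positive definite [6], and for a different update based on the augmented Lagrangian [8]; see the survey [7].

The closest negative results are those of Byrd [9] and Yuan [10]. They show that methods using only the reduced Hessian can be two-step, but not one-step, superlinearly convergent. Their matrices do not come from the damped update. Powell [11] observed that damping can produce very ill-conditioned matrices. Recent work on unconstrained problems shows that BFGS can have Q-order one while remaining Q-superlinear [15], and that DFP can fail to converge [16]. We know of no earlier proof or disproof of Q-superlinear convergence for Powell's method with indefinite $W$.

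We prove three results at solutions that satisfy the standard regularity conditions.

1. **The first hypothesis on the matrices implies the second** (Theorem 3.1). With Lipschitz Hessians, a convergent run with bounded, uniformly positive definite matrices uses damping only finitely often and satisfies (1.2).
2. **Q-linear convergence can fail from most starting points** (Theorem 4.1). For a $C^\infty$ problem with $n=m=2$ and $H_0=I$, the uncorrected method takes unit steps and converges, but there are indices $k_j\to\infty$ such that
$$\lim_{j\to\infty}\frac{\|x^{k_j+\ell}-x^*\|}{\|x^{k_j}-x^*\|}=1\qquad\text{for every }\ell\ge1.\tag{1.3}$$
3. **The failure survives perturbation of the problem and the correction of [1]** (Theorem 5.1). For an open set of problems with $n=m=2$, including cubic polynomials, (1.3) occurs from uncountably many starting points.

Section 2 describes the algorithm. Sections 3–5 prove these three results, and Section 6 contains concluding remarks.

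## 2. Algorithm

We use two standing assumptions.

**(H1)** The functions $f_j$ have Lipschitz continuous Hessians near $x^*$.

**(H2)** The point $x^*$ is a *regular solution*. That is, it is stationary, the vectors $(g_j(x^*),-1)$, $j\in I(x^*)$, are linearly independent, $\lambda_j^*>0$ for $j\in I(x^*)$, and $W$ is positive definite on the tangent space $\{d:g_j(x^*)^Td=0,\ j\in I(x^*)\}$.

**Algorithm A.** The parameters are $\delta\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$, a backtracking factor in $(0,1)$ and an integer $M\ge0$. Choose $x^0$ and $H_0\succ0$. At iteration $k$, write $x=x^k$ and $H=H_k$.

*Step 1 (main direction).* Compute the solution $(d,w)$ and multipliers $\lambda$ of

$$\min\ w+\tfrac12d^THd\quad\text{s.t.}\quad f_j(x)+g_j(x)^Td-F(x)\le w,\quad j\in I.\tag{2.1}$$

Stop if $d=0$.

*Step 2 (correction).* In the *uncorrected* variant, $\tilde d=0$. In the *corrected* variant, $(\tilde d,\tilde w)$ minimizes $\tilde d^TH\tilde d+\tilde w^2$ subject to

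$$g_j(x)^T\tilde d-\tilde w=-\|d\|^\tau-\big(f_j(x+d)-F(x)-w\big)\tag{2.2}$$

for all $j$ active in (2.1). Set $\tilde d=0$ if these equations are inconsistent or if $\|\tilde d\|\ge\|d\|$.

*Step 3 (line search).* Backtrack from $t=1$ until $x^+=x+td+t^2\tilde d$ satisfies

$$F(x^+)\le\max_{0\le i\le\min\{M,k\}}F(x^{k-i})-\alpha t\,d^THd.\tag{2.3}$$

*Step 4 (update).* Put $s=x^+-x$ and $\xi=\nabla_xL(x^+,\lambda)-\nabla_xL(x,\lambda)$. Let $\theta=1$ if $s^T\xi\ge\delta s^THs$. Otherwise the update is *damped*, and $\theta=(1-\delta)s^THs/(s^THs-s^T\xi)$. Set

$$\eta=\theta\xi+(1-\theta)Hs,\qquad H^+=H-\frac{Hss^TH}{s^THs}+\frac{\eta\eta^T}{s^T\eta},\tag{2.4}$$

and continue with $(x^{k+1},H_{k+1})=(x^+,H^+)$.

Powell's choice is $\delta=0.2$. With $M=2$, Steps 1–3 of the corrected variant agree near a regular solution with Algorithm B of [1], once its working set equals $I(x^*)$. That paper cites a modified BFGS formula without displaying it. Our results concern (2.4).

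The update gives $H^+\succ0$ and

$$H^+s=\eta,\qquad\det H^+=\det H\cdot\max\{\delta,\ s^T\xi/s^THs\}.\tag{2.5}$$

It is unchanged by a common scaling of $(s,\xi)$, and it is locally Lipschitz in $(H,s,\xi)$ wherever $s^THs>0$. Apart from the norms in Step 2, the algorithm is invariant under affine changes of variables.

The optimality conditions of (2.1) give $w\le-d^THd$. Hence the unit step is accepted, for every $M$, if it passes the *descent test*

$$F(x^+)<F(x)+\alpha w.\tag{2.6}$$

In Sections 4 and 5 we have $n=m=2$, with both functions active at $x^*$. Put $\varphi=L(\cdot,\lambda^*)-F(x^*)$ and $h=(f_1-f_2)/2$. Then

$$F=F(x^*)+\varphi+\Gamma,\qquad\Gamma=\max\{2\lambda_2^*h,\,-2\lambda_1^*h\}.$$

Suppose that $(d,\mu)$ solves

$$Hd+\nabla\varphi+\mu\nabla h=0,\qquad h+\nabla h^Td=0,\tag{2.7}$$

and that $|\mu|<2\min_j\lambda_j^*$. Then $d$ solves (2.1), the Lagrangian in Step 4 is $\varphi+\mu h$ up to a constant, and $w=-d^THd-\Gamma+\mu h$. We write

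$$x=(y,z),\qquad H=\begin{pmatrix}b&p\\p&q\end{pmatrix},\qquad D=\det H,\qquad S=D/b.$$

The smallest eigenvalue of $H$ is at most $S$.

**Lemma 2.1.** *If $s=(1,0)$, $\xi=(1,\beta)$ and $b>1$, then*

$$b^+=\max\{1,\delta b\},\qquad p^+-\beta=(p-\beta)\frac{b^+-1}{b-1},\qquad S^+=S.$$

**Proof.** The first column of $H^+$ is $\theta(1,\beta)+(1-\theta)(b,p)$. Also, (2.5) gives $D^+=Db^+/b$. □

Thus an overestimate of the tangential curvature is removed only at the rate $\delta$ per step. Both counterexamples use this fact.

## 3. Rate of convergence with uniformly positive definite matrices

In this section $n$ and $m$ are arbitrary. We assume (H1), (H2), that the run is infinite with $x^k\to x^*$, and the following.

**(H3)** The sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.

Put $e=x^k-x^*$ and $F^*=F(x^*)$. The first two lemmas are standard in kind.

**Lemma 3.1.** *For large $k$, the active set of (2.1) is $I(x^*)$, and $\|d\|$ and $\|e\|$ have the same order. Moreover, $\lambda-\lambda^*=O(\|e\|)$, both $\tilde d$ and $F(x)+w-F^*$ are $O(\|e\|^2)$, and*

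$$\|e+d\|=O\big(\|(H-W)d\|+\|e\|^2\big).\tag{3.1}$$

**Proof.** Impose the constraints in $I(x^*)$ as equations, drop the others, and put $\zeta=F(x)+w-F^*$. By (H2) and (H3), the resulting optimality system is uniformly nonsingular. So $d$, $\lambda-\lambda^*$ and $\zeta$ are $O(\|e\|)$. By strict complementarity, this is the solution of (2.1) for large $k$.

Taylor expansion gives

$$W(e+d)+\sum_j(\lambda_j-\lambda_j^*)g_j(x^*)=(W-H)d+O(\|e\|^2),$$

$$\sum_j(\lambda_j-\lambda_j^*)=0,\qquad g_j(x^*)^T(e+d)-\zeta=O(\|e\|^2),\quad j\in I(x^*).$$

By (H2), this system is nonsingular in $(e+d,\lambda-\lambda^*,\zeta)$. This proves (3.1), and hence $\|e\|=O(\|d\|)$. Averaging the last equations with weights $\lambda_j^*$ gives $\zeta=O(\|e\|^2)$. Finally, the right side of (2.2) is $O(\|d\|^2)$, and therefore so is $\tilde d$. □

**Lemma 3.2.** $\sum_k\|x^k-x^*\|<\infty$.

**Proof.** For large $k$ and $0\le t\le1$,

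$$F(x+td+t^2\tilde d)\le F(x)+tw+O(t^2\|d\|^2).$$

So the step sizes are bounded below by some $\bar t>0$. Let $E_k=\max_{0\le i\le M}F(x^{k-i})-F^*$. By this inequality, Lemma 3.1 and (2.3), there are constants $c_1,c_2>0$ such that

$$F(x^{k+1})-F^*\le\min\big\{E_k-c_1\|d\|^2,\ (1-\bar t)E_k+c_2\|d\|^2\big\}\le\Big(1-\frac{c_1\bar t}{c_1+c_2}\Big)E_k.$$

Thus $F(x^k)\to F^*$ R-linearly. Since $F$ grows at least quadratically at a regular solution, $x^k\to x^*$ R-linearly as well. □

The next lemma uses a trace–determinant function of the kind introduced by Byrd and Nocedal [12]; see also Fletcher [13]. The point here is that its monotonicity needs no definiteness of the target matrix and survives damping.

**Lemma 3.3.** *Let $V$ be any symmetric matrix, let $\xi=Vs$, and put $\psi_V(H)=\operatorname{tr}(VH^{-1})+\log\det H$. Choose coordinates and scale $s$ so that $H=I$ and $\|s\|=1$. Write $Vs=\rho s+a$ with $a\perp s$, and put $r=\max\{\rho,\delta\}$. Then*

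$$\psi_V(H^+)-\psi_V(H)\le1-r+\log r-\theta\|a\|^2/r.$$

**Proof.** The left side does not depend on the coordinates. We have $\eta=rs+\theta a$, $\det H^+=r$ and

$$(H^+)^{-1}=I-\frac{s\eta^T+\eta s^T}{r}+\Big(\frac{\|\eta\|^2}{r^2}+\frac1r\Big)ss^T.$$

Therefore

$$\psi_V(H^+)-\psi_V(H)=\rho\Big(\frac1r-1\Big)+\log r-\frac{\theta(2r-\rho\theta)}{r^2}\|a\|^2.$$

Either $\rho=r$, or $\rho<r=\delta<1$. In both cases $\rho(1/r-1)\le1-r$ and $\rho\theta\le r$. □

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and $x^k\to x^*$. Then only finitely many updates are damped, (1.2) holds, and $\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)$. In the corrected variant the unit step is eventually accepted, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** We have $\xi_k=V_ks_k$ with $V_k=\int_0^1\nabla^2_{xx}L(x^k+ts_k,\lambda^k)\,dt$. By (H1) and Lemmas 3.1 and 3.2, $\sum_k\|V_k-W\|<\infty$. By (H3), the sequence $\psi_W(H_k)$ is bounded, and replacing $\psi_{V_k}$ by $\psi_W$ in Lemma 3.3 costs $O(\|V_k-W\|)$. Summation gives

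$$\sum_k\big(r_k-1-\log r_k+\theta_k\|a_k\|^2/r_k\big)<\infty.$$

Hence $r_k\to1$. So $\theta_k=1$ eventually, $\rho_k\to1$ and $a_k\to0$. In the original coordinates this says that $(H_k-V_k)s_k=o(\|s_k\|)$. Since $s_k=t_k\big(d^k+O(\|d^k\|^2)\big)$, we obtain (1.2). The estimate for $x^k+d^k$ now follows from (3.1).

For the corrected variant we argue as in [1, Theorem 4.3]. By (2.2), the values $f_j(x+d+\tilde d)$, $j\in I(x^*)$, agree up to $O(\|d\|^3)$. Using $\nabla_xL(x,\lambda)=-Hd$ and (1.2), we get

$$F(x+d+\tilde d)=L(x+d+\tilde d,\lambda)+O(\|d\|^3)\le F(x)-\tfrac12d^THd+o(\|d\|^2).$$

So $t=1$ is accepted. The rate follows because $\tilde d=O(\|e\|^2)$. □

## 4. Failure of Q-linear convergence from most starting points

We say that a run **stalls** if all its steps are unit steps, it converges to $x^*$, and (1.3) holds. Such a run is not $\ell$-step Q-linearly convergent for any $\ell$. In particular, it is neither one-step nor two-step superlinearly convergent.

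Building functions around the iterates is a familiar way to obtain counterexamples; see, for instance, [14, 15]. Here we arrange that a whole family of runs passes through one sequence of points.

For a centre $c=(c_y,c_z)$ and $\beta\in(\frac12,1]$, define the *model* $\mathcal M(c,\beta)$ by

$$\varphi=\tfrac12(y-c_y)^2+\beta(y-c_y)(z-c_z),\qquad h=z-c_z,\qquad f_{1,2}=\varphi\pm h.$$

Within a model, a step with $|\mu|<1$ satisfies $F(x+d)=F(x)+w+\frac12d^T\nabla^2\varphi\,d$. So it passes the descent test whenever $d^T\nabla^2\varphi\,d\le d^THd$.

**Lemma 4.1.** *Consider the uncorrected variant on $\mathcal M(c,\beta)$, with $H$ in a compact set of positive definite matrices and $x$ close to $c$.*

*(i) If $x=c+(y,0)$, $y\ne0$ and $\delta^{1-j}<b\le\delta^{-j}$ with $j\ge1$, then each of the next $j$ steps is parallel to the $y$-axis and multiplies $y$ by $1-1/b$, with the current $b$. After these steps,*

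$$H=\begin{pmatrix}1&\beta\\\beta&\beta^2+S\end{pmatrix},\tag{4.1}$$

*with $S$ unchanged. The following step lands exactly at $c$.*

*(ii) If $x=c+(0,\varepsilon)$ and $p=\beta$, then $d=(0,-\varepsilon)$, whatever $b$ and $q$ are.*

*All these steps pass the descent test.*

**Proof.** In (i), system (2.7) gives $d=(-y/b,0)$, and Lemma 2.1 applies. Part (ii) follows directly from (2.7). In both cases $\mu$ is small and $d^T\nabla^2\varphi\,d\le d^THd$. □

We call the steps in (i) *tangential* and those in (ii) *normal*.

**Lemma 4.2.** *Run the uncorrected variant on $\mathcal M(0,1)$ with*

$$H_0=\begin{pmatrix}2&1\\1&\frac12+\frac{1-\delta}{10}\end{pmatrix}.$$

*There is a neighbourhood of $0$ with the following property. From each of its points outside the coordinate axes, the first step passes the descent test and leads to the situation of Lemma 4.1(i), with $S<(1-\delta)/4$.*

**Proof.** From $x^0=(y,z)$ we get $x^1=(y/2,0)$. Put $W_0=\nabla^2\varphi$. Since $H_0\succ W_0$, the descent test holds.

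We have $\eta=Vs$ with $V=\theta W_0+(1-\theta)H_0$. Here $W_0\preceq V\prec H_0$ and $s^TVs>0$. As $s$ is not parallel to $e_1=(1,0)$,

$$b^+=\min_t\,(e_1-ts)^TH_0(e_1-ts)+\frac{(e_1^TVs)^2}{s^TVs}>\min_t\,(e_1-ts)^TV(e_1-ts)+\frac{(e_1^TVs)^2}{s^TVs}=e_1^TVe_1\ge1.$$

Also $S^+<D^+\le\det H_0=(1-\delta)/5$. The matrix $H_1$ depends continuously on the direction of $x^0$ alone. So a single neighbourhood ensures $|\mu|<1$ in all these runs. □

**Theorem 4.1.** *Consider the uncorrected variant with $H_0=I$ and any admissible parameters. There is a disc $B\subset\mathbb R^2$ such that, for every $\epsilon\in(0,1)$, there exist $f_1,f_2\in C^\infty(\mathbb R^2)$, a regular solution $x^*\in B$ and an open set $X\subset B$ with the following properties.*

*(i) $\operatorname{area}X>(1-\epsilon)\operatorname{area}B$.*

*(ii) Every run started in $X$ stalls, and both $\{H_k\}$ and $\{H_k^{-1}\}$ are unbounded.*

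*Alternatively, for any prescribed $\ell$, one can replace (ii) by the following.*

*(ii′) Every run started in $X$ takes unit steps and converges to $x^*$, but not $\ell$-step superlinearly. Its matrices are bounded, and uniformly positive definite on the tangent space.*

**Proof.** By affine invariance we may use the matrix $H_0$ of Lemma 4.2, with $B$ a small ellipse centred at $0$.

On $\mathcal M(0,1)$, the number of steps needed to land at $0$ is a bounded semialgebraic function of $x^0$ outside the axes. It is therefore locally constant outside a closed null set that contains the axes. Choose an open set $X$ that satisfies (i) and whose compact closure avoids this null set. We follow all runs from $\overline X$ together.

*Replacements.* Suppose that the following conditions hold, as they do initially.

- The pair $(\varphi,h)$ coincides with $\mathcal M(c,\beta)$ near $c$, and all runs land at $c$.
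- Their earlier iterates stay a positive distance from $c$, and their matrices lie in a compact set of positive definite matrices.
- All steps so far satisfy $|\mu|<1$ and (2.6), with uniform margins.

Take a small disc around $c$ on which the model is exact and which contains no earlier iterate. Let $\chi$ be a smooth function supported in this disc and equal to $1$ near $c$. Replace $(\varphi,h)$ by

$$(1-\chi)(\varphi,h)+\chi\,\mathcal M(c',\beta').$$

As $(c',\beta')\to(c,\beta)$, this change tends to zero in every $C^r$ norm. When it is small enough, the runs still land at $c$ and still pass (2.6). Only the update at $c$ is altered, and by a uniformly small amount. We also require that $\chi=1$ near the segment $[c,c']$.

We use three kinds of replacement, each with a sufficiently small $\varepsilon>0$.

- **(R1)** After a tangential landing, take $c'=c-(0,\varepsilon)$ and $\beta'=\beta$.
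- **(R2)** After a normal landing of length $\varepsilon_0$, take $c'=c-(0,\varepsilon)$ and $\beta'=\beta/\big(1+(1-\delta)\varepsilon/\varepsilon_0\big)$.
- **(R3)** After a normal landing, take $c'=c-(\varepsilon,0)$ and $\beta'=\beta$.

After (R1), the landing step has $s=(-y,0)$ and $\xi=(\beta\varepsilon-y,-\beta y)$. The update is undamped, so $p^+=\beta'$ exactly.

After (R2), we have $s=(0,-\varepsilon_0)$ and $\xi=(\beta'\varepsilon-\beta\varepsilon_0,0)$. Thus $s^T\xi=0$ and $\theta=1-\delta$ in every run. By (2.5),

$$p^+=\beta-(1-\delta)\beta'\varepsilon/\varepsilon_0=\beta'.$$

In both cases, Lemma 4.1(ii) shows that every run takes a normal step and lands exactly at $c'$.

*One cycle.* Suppose that the runs land tangentially with matrices (4.1), where $S<(1-\delta)/4$. Fix $j\ge1$. Apply (R1) once, (R2) $j-1$ times, and then (R3). This produces $j$ normal steps.

As the shift tends to zero, the update after a normal step tends to $(p,q,D)\mapsto(p,\delta q,\delta D)$. Choose the shifts successively small enough. Then the final matrices are uniformly as close as we wish to those with

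$$p=\beta,\qquad q=\delta^j(\beta^2+S),\qquad D=\delta^jS,\qquad b=\delta^{-j}\,\frac{\beta^2+\delta^jS}{\beta^2+S}.$$

Since $\beta>\frac12$ and $0<S<(1-\delta)/4$, these values satisfy

$$\delta<\frac1{2-\delta}<\delta^jb<1,\qquad D/b<\delta^jS.\tag{4.2}$$

By compactness, the actual matrices satisfy (4.2) too.

Now Lemma 4.1(i) applies to the new model. Every run takes exactly $j$ tangential steps, with curvatures $b,\delta b,\dots,\delta^{j-1}b$, and then lands at the new centre with a matrix (4.1). The conditions for a replacement persist throughout, so another cycle can begin.

For $\ell\le j$, the first $\ell$ of these steps multiply the distance to the centre by

$$\prod_{i<\ell}\Big(1-\frac1{\delta^ib}\Big)\in\Big[1-\frac{\delta^{j-\ell}}{1-\delta},\ 1\Big].\tag{4.3}$$

*Passing to the limit.* Perform cycles with $j=1,2,\dots$. Make the $i$th replacement smaller than $2^{-i}$ in $C^i$, and keep $\beta>\frac12$. Choose its disc inside the preceding one, with radius at most $2^{-i}$ times the distance from its centre to the earlier iterates.

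The functions converge in $C^\infty$, and the centres and iterates converge to a point $x^*$. Later replacements do not affect earlier iterations, so the constructed sequences are runs on the limit problem. Convergence of the derivatives at the centres gives

$$h(x^*)=0,\qquad\nabla\varphi(x^*)=0,\qquad\nabla h(x^*)=(0,1),\qquad\nabla^2\varphi(x^*)=\begin{pmatrix}1&\beta^*\\\beta^*&0\end{pmatrix}.$$

Hence $x^*$ is regular, with $\lambda^*=(\frac12,\frac12)$. The choice of radii and (4.3) give (1.3). By (4.2), $b\to\infty$ and $S\to0$ along a subsequence. This proves (ii).

For (ii′), use $j=\ell$ in every cycle. The formulas above show that, with small enough shifts, all matrices are bounded and have $b\ge\frac12$. By (4.2), each factor in (4.3) is at least $1-\delta(2-\delta)=(1-\delta)^2$. Therefore

$$\limsup_k\frac{\|x^{k+\ell}-x^*\|}{\|x^k-x^*\|}\ge(1-\delta)^{2\ell}>0.\qquad\square$$

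## 5. Failure of Q-linear convergence on an open set of problems

The functions of Section 4 were built around the runs. We now show that stalling also follows from open conditions on the first three derivatives at $x^*$, for both variants. Fix

$$0<c\le\min\big\{(1-\delta)^2/2000,\ \sqrt\delta/40,\ (1-2\alpha)/5\big\}.$$

**(H4)** We have $n=m=2$ and $f_1,f_2\in C^4$, and both functions are active at the regular solution $x^*$. There are affine coordinates in which $x^*=0$, $\nabla h(0)=(0,1)$ and $W=\operatorname{diag}(1,-\gamma)$, and in which

- $3<\gamma<5$;
- $\kappa=\frac12\varphi_{yyy}(0)$ and $\nu=\frac12\varphi_{yyz}(0)$ satisfy $|\kappa-1|<\frac1{20}$ and $|\nu+1|<\frac1{20}$;
- all entries of $Q=-\nabla^2h(0)$ lie in $(c/2,2c)$.

An example is $f_{1,2}=\varphi\pm h$ with

$$\varphi=\tfrac12y^2-2z^2+\tfrac13y^3-y^2z,\qquad h=z-\tfrac c2(y+z)^2.\tag{5.1}$$

The regular solution and the normalizing coordinates depend continuously on the problem, by the implicit function theorem. So (H4) is open among $C^4$ problems in the $C^3$ topology.

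Until acceptance has been checked, $(x^+,H^+)$ denotes the result of a unit step. It depends continuously on $(x,H)$ for small $x\ne0$. Write $Q(a,a')=a^TQa'$ and $\mathbf n=(-p/b,1)$.

**Lemma 5.1.** *Assume (H4). The following estimates hold as $x\to0$, uniformly for bounded $H\succ0$ with $b\ge\frac12$. The multiplier satisfies $\mu=O(\|x\|)$. The quantities $z^+$, $s-d$ and $\xi-Ws$ are $O(\|x\|^2)$, and*

$$d=-\Big(\frac{y-pz}b,\ z\Big)+O(\|x\|^2),\qquad y^+=\frac{(b-1)y+pz}b+O(\|x\|^2).\tag{5.2}$$

*In the corrected variant, $\tilde d=\frac12Q(d,d)\,\mathbf n+O(\|x\|^3)$. Moreover,*

$$h(x^+)=\begin{cases}-\frac12Q(d,d)+O(\|x\|^3)&\text{without correction},\\-\frac12Q(d,d)\,Q(d,\mathbf n)+O(\|x\|^4)&\text{with correction}.\end{cases}\tag{5.3}$$

*The descent test holds for small $x\ne0$ if either (a) $y=O(|h(x)|)$, or (b) $z=O(y^2)$ and $b\ge1-O(|y|)$.*

**Proof.** The formulas for $d$, $\mu$ and $h(x+d)$ follow from (2.7) and Taylor expansion.

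Equations (2.2) say that $\nabla h^T\tilde d=-h(x+d)$ and $\tilde w=\nabla\varphi^T\tilde d+O(\|x\|^2)$. Minimizing along the line given by the first equation yields $\tilde d=O(\|x\|^2)$ and $b\tilde d_y+p\tilde d_z=O(\|x\|^3)$. This gives the formula for $\tilde d$. Then $h(x^+)=-Q(d,\tilde d)+O(\|x\|^4)$, and the remaining estimates follow.

In case (a), $\|x\|$ and $\Gamma$ have the order of $|h|$. Both $F(x)-F(x^+)$ and $-w$ equal $\Gamma+O(h^2)$. In case (b),

$$F(x)-F(x^+)\ge\Gamma+(\tfrac12-2c)\,y^2/b+O(|y|^3),\qquad-w=\Gamma+y^2/b+O(|y|^3).$$

Since $\frac12-2c>\alpha$, the test holds in both cases. □

For $h(x)<0$ and $b>1$, put

$$u=y/h(x),\qquad v=p/(1-b).$$

By (5.2), the next value of $y$ vanishes to first order when $u=v$.

An *arc* is a continuous family of states $(x,H)$, with $H\succ0$, over a compact interval. A function on an arc *sweeps* $[A,B]$ if it stays in $[A,B]$ and takes the values $A$ and $B$ at the two ends. A continuous function that takes values below $A$ and above $B$ sweeps $[A,B]$ on some subarc.

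Put $C_0=16/\sqrt\delta$ and $\omega=(1-\delta)/(20C_0)$. Fix $\sigma\in(0,\frac1{10})$ so small that

$$(1-5\sigma)/\delta>1+\omega,\qquad\delta(1+2\sigma)<1-\omega.\tag{5.4}$$

A *crossing of size $\varepsilon$* is an arc on which $\|x\|\le\varepsilon$, $h<0$, $u$ sweeps $[\frac12,\frac32]$, and

$$|\delta b-1|\le\sigma,\qquad D\le\sigma,\qquad\tfrac23\le v\le\tfrac43.\tag{5.5}$$

**Lemma 5.2.** *Assume (H4). For each $j\ge1$ there is $\varepsilon_j>0$ such that every crossing of size $\varepsilon\le\varepsilon_j$ has a subarc with the following properties.*

*(i) A fixed number of unit steps, all passing the descent test, maps it to a crossing of size $\varepsilon/2$. All these iterates have norm at most $1/j$.*

*(ii) At one of these iterates, $b\ge j$ and $S\le1/j$. The norm of each of the next $j$ iterates, divided by the norm of this one, is within $1/j$ of $1$.*

**Proof.** We choose a large integer $N$, then a large $T$, and then a small $\varepsilon_j$. Constants in $O(\cdot)$ may depend on $N$ and $T$. In each update below, $s^THs/\|s\|^2$ is bounded away from zero. So replacing $\xi$ by $Ws$, and $s$ by its leading term, changes $H^+$ by $O(\|x\|)$.

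*Part 1: $N$ steps that inflate $b$.* Suppose that $h<0$, $u$ sweeps $[\frac12,\frac32]$, $0.6\le v\le1.4$, and $b>1$ is bounded away from $1$. Put $\bar u=v+(u-v)/b$. By (5.2),

$$d=-h\,(\bar u,1)+O(h^2),\qquad y^+=(1-1/b)(u-v)\,h+O(h^2).\tag{5.6}$$

The vectors $d$ and $\mathbf n$ have positive components. So (5.3) gives $h^+<0$ and $h^+=O(h^2)$. At the two ends of the arc, $u^+$ has opposite signs and modulus at least a constant times $1/\varepsilon$. Hence $u^+$ sweeps any prescribed bounded interval on some subarc.

On that subarc $y^+=O(h^2)$, so $u=v+O(\varepsilon)$. For the limiting direction $s=(v,1)$ we have

$$(Hs)_y=(Ws)_y=v,\qquad s^THs=(v^2+D)/b,\qquad s^TWs<0.$$

The update is therefore damped, with $\eta_y=v$ in the limit. This gives

$$D^+=\delta D,\qquad v^+=v+O(\varepsilon),\qquad b^+=\frac b\delta\Big(1-\frac{(1-\delta)D}{v^2+D}\Big)+O(\varepsilon).\tag{5.7}$$

Repeat this $N$ times. Prescribe the interval $[\frac12,\frac32]$ each time except the last, when we prescribe $[\frac32,T]$. The product of the bracketed factors lies in $[1-3\sigma,1]$. So the resulting arc satisfies

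$$1-5\sigma\le\delta^{N+1}b\le1+2\sigma,\qquad D\le\delta^N\sigma,\qquad0.6\le v\le1.4.$$

*Part 2: one step that spreads the values of $b$.* Now $u-v\ge0.1$. By (5.6), $y^+<0$ and $z^+=O((y^+)^2)$. For $s=(\bar u,1)$ we have $(Hs)_y=u$ and $s^THs=(u^2+D)/b$.

At the end $u=\frac32$, we have $s^TWs\le-\frac34$, and so $\theta=O(1/b)$ with an absolute constant. Thus, up to $O(\varepsilon)$,

$$b^+\ge\frac{\eta_y^2}{s^T\eta}\ge(1-\theta)^2\,\frac b\delta\,\frac{u^2}{u^2+D}.$$

By (5.4), $\delta^{N+1}b^+>1+\omega$ at this end when $N$ is large.

At the end $u=T$, the direction of $s$ tends to $(1,0)$ as $T\to\infty$. Lemma 2.1 and (5.4) give $\delta^{N+1}b^+<1-\omega$ there when $T$ is large. Select a subarc on which $\delta^{N+1}b^+$ sweeps $[1-\omega,1+\omega]$. On it, $b^+\ge b/4$.

We need two further bounds. First, $q\le3b$, $(Hs)_z^2\le q\,s^THs$ and $s^T\eta\ge\delta s^THs\ge\delta/b$. Hence

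$$q^+\le q+\frac{2q}\delta+\frac{2\gamma^2b}\delta+O(\varepsilon)\le\frac{60b}\delta.$$

Second, $s^TWs/s^THs\le b$, so $D^+\le(b+O(\varepsilon))D$. Since $(p^+)^2\le b^+q^+$, we obtain

$$|p^+/b^+|\le\sqrt{240/\delta}<C_0,\qquad S^+\le5\delta^N\sigma.\tag{5.8}$$

*Part 3: $N$ slow steps.* In each of the next $N$ steps,

$$y^+=(1-1/b)\,y+O(y^2)<0,\qquad z^+=O(y^2).$$

Lemma 2.1 applies with $\beta=0$, up to $O(|y|)$. Thus $b$ is multiplied by $\delta$, $S$ is unchanged, and $|p/b|$ does not increase. Initially $b\ge\frac12\delta^{-N-1}$, so (ii) holds when $N$ is large. It holds in any prescribed norm, since these iterates are asymptotically parallel to the $y$-axis.

*Part 4: return to a crossing.* Label the state now reached and its three successors by $1,2,3,4$. Put $Y=|y_1|$. We have $|p_1/b_1|\le C_0$, and $\delta b_1$ sweeps $[1-\omega,1+\omega]$ up to $O(\varepsilon)$. Hence $y_2<0$ and $(1-\delta)Y/3\le|y_2|\le Y$. By Lemma 2.1,

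$$b_2=\max\{1,\delta b_1\}+O(Y),\qquad p_2=p_1\frac{b_2-1}{b_1-1}+O(Y).\tag{5.9}$$

The choice of $\omega$ gives $|p_2/b_2|<\frac15$. The bounds on $Q$ then give $Q(d,\mathbf n)>0$ for the step from state 2. By (5.3), $h_3<0$ and $h_3=O(Y^2)$ along the whole arc.

At the end where $\delta b_1$ is near $1+\omega$, the value $y_3$ is negative and has the order of $Y$. So $u_3$ is large and positive there.

At the other end, the update from state 1 to state 2 is undamped, and $p_2=O(Y)$. The multiplier of that step is $\mu=(p_1/b_1)y_1+O(Y^2)$. The secant equation gives

$$b_2=1+\kappa(y_1+y_2)-Q_{yy}(p_1/b_1)\,y_1+O(Y^2).$$

Since $p_2=O(Y)$, the next step has multiplier $O(Y^2)$ and $\tilde d_y=O(Y^3)$. The first row of (2.7) yields

$$y_3=y_2-\frac{y_2+\kappa y_2^2}{b_2}+O(Y^3)=y_1y_2\Big(\kappa-Q_{yy}\frac{p_1}{b_1}\Big)+O(Y^3)>0,$$

because $2cC_0\le0.8$. So $u_3<0$ at this end. Select a subarc on which $u_3$ sweeps $[\frac34,\frac54]$.

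On this subarc $y_3=O(Y^2)$. It follows that $b_2=1+O(Y)$, and then $p_2=O(Y)$ by (5.9). The update from state 2 to state 3 is undamped, with multiplier $O(Y^2)$, and

$$H_3=\operatorname{diag}(1,S_2)+O(Y),\qquad S_2\le6\delta^N\sigma.$$

For this update, $s_y=-y_2+O(Y^2)$ and

$$\xi_y=s_y-\kappa y_2^2+O(Y^3),\qquad\xi_z=-\gamma s_z-\nu y_2^2+O(Y^3).$$

Also, (5.3) and the Taylor expansion of $h$ give

$$|s_z|\le|z_2|+|z_3|\le3cY^2+O(Y^3)\le30c\,y_2^2/(1-\delta)^2.$$

Solving $H_3s=\xi$, we find

$$b_3=1+\kappa y_2+O(Y^2),\qquad\frac{p_3}{y_2}=\nu+(\gamma+q_3)\frac{s_z}{y_2^2}+O(Y).$$

By the choice of $c$, $|p_3/y_2-\nu|\le0.1$.

Now (5.2) gives

$$y_4=y_2h_3\big(\kappa u_3+p_3/y_2+O(Y)\big).$$

The bracket is below $-0.03$ when $u_3=\frac34$ and above $0.03$ when $u_3=\frac54$. By (5.3), $h_4<0$ and $h_4=O(h_3^2)$. Thus $u_4$ has opposite signs at the two ends, with modulus at least a constant times $1/Y$. Select a subarc on which $u_4$ sweeps $[\frac12,\frac32]$.

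The computation that led to (5.7) applies to $\operatorname{diag}(1,S_2)$ and $s=(u_3,1)$. It gives, up to $O(Y)$,

$$v_4=u_3,\qquad D_4=\delta S_2,\qquad1-2S_2\le\delta b_4\le1.$$

So (5.5) holds when $N$ is large. Since $\|x_4\|=O(\varepsilon^4)$, we have reached a crossing of size $\varepsilon/2$.

On the final subarc, every step falls under case (a) or (b) of Lemma 5.1, and every iterate is $O(\varepsilon)$. This proves (i). □

**Theorem 5.1.** *Assume (H4), and consider either variant of Algorithm A. Let $H_0\succ0$ satisfy (5.5). Then every path that lies close enough to $x^*$, and on which $h<0$ and $y/h$ sweeps $[\frac12,\frac32]$, contains a starting point whose run stalls, with $\{H_k\}$ and $\{H_k^{-1}\}$ unbounded. In particular, every neighbourhood of $x^*$ contains uncountably many such points.*

**Proof.** We may take the numbers $\varepsilon_j$ to be decreasing. The path, paired with $H_0$, is a crossing of size at most $\varepsilon_1$. Apply Lemma 5.2 repeatedly. In the $i$th application, use the largest $j\le i$ for which the current size is at most $\varepsilon_j$. The sizes tend to zero, so $j\to\infty$.

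The selected parameter intervals are nested and compact, and so have a common point. Its run takes unit steps and converges, by Lemma 5.2(i). By Lemma 5.2(ii), it satisfies (1.3), and its matrices and their inverses are unbounded.

For the last claim, use the disjoint paths along the level curves $h=-a$ for small $a>0$. □

The matrices that satisfy (5.5) form a set with nonempty interior. A linear change of variables turns an interior matrix into the identity. So Theorem 5.1 also gives an open set of problems, containing cubic polynomials, on which runs with $H_0=I$ stall.

## 6. Concluding remarks

For Powell's update, the two hypotheses on the matrices in [1] play different roles. Under (H1) and (H2), the Dennis–Moré condition follows from (H3) on every convergent run. Hypothesis (H3) itself can fail, and without it no Q-linear rate holds in general, in any fixed number of steps. For the uncorrected method, Theorem 4.1(ii′) shows that boundedness together with positive definiteness on the tangent space does not ensure even two-step superlinear convergence.

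The counterexamples also apply to the classical SQP method for nonlinear programming. When $f_{1,2}=\varphi\pm h$, system (2.7) is the SQP system for minimizing $\varphi$ subject to $h=0$. It is also the SQP system for minimizing $\varphi-h$ subject to $h\le0$, with multiplier $1+\mu>0$. In both cases $F$ is an $\ell_1$ merit function and (2.6) is its Armijo test. The uncorrected iterates and matrices are therefore the same.

Our examples do not contradict R-superlinear convergence, because each slow phase follows a series of very fast steps. The functions in Theorem 4.1 are not analytic, and the starting points in Theorem 5.1 may form a null set. We do not know whether an analytic problem can stall from a set of starting points of positive measure.

## References

[1] Q.-J. Hu, Y. Chen, N.-P. Chen, X.-Q. Li, A modified SQP algorithm for minimax problems, J. Math. Anal. Appl. 360 (2009) 211–222.

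[2] S.P. Han, Variable metric methods for minimizing a class of nondifferentiable functions, Math. Program. 20 (1981) 1–13.

[3] J.L. Zhou, A.L. Tits, Nonmonotone line search for minimax problems, J. Optim. Theory Appl. 76 (1993) 455–476.

[4] M.J.D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in: Numerical Analysis, Lecture Notes in Math. 630, Springer, 1978, pp. 144–157.

[5] M.J.D. Powell, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in: Nonlinear Programming 3, Academic Press, 1978, pp. 27–63.

[6] P.T. Boggs, J.W. Tolle, P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, SIAM J. Control Optim. 20 (1982) 161–171.

[7] P.T. Boggs, J.W. Tolle, Sequential quadratic programming, Acta Numer. 4 (1995) 1–51.

[8] R.H. Byrd, R.A. Tapia, Y. Zhang, An SQP augmented Lagrangian BFGS algorithm for constrained optimization, SIAM J. Optim. 2 (1992) 210–241.

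[9] R.H. Byrd, An example of irregular convergence in some constrained optimization methods that use the projected Hessian, Math. Program. 32 (1985) 232–237.

[10] Y. Yuan, An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, Math. Program. 32 (1985) 224–231.

[11] M.J.D. Powell, The performance of two subroutines for constrained optimization on some difficult test problems, in: Numerical Optimization 1984, SIAM, 1985, pp. 160–177.

[12] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[13] R. Fletcher, A new variational result for quasi-Newton formulae, SIAM J. Optim. 1 (1991) 18–21.

[14] Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[15] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

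[16] B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.
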